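# A Helly-Type Theorem for Pathological Linear Fractional Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear fractional vector optimization problem is pathological if none of its efficient solutions is properly efficient in the sense of Geoffrion. We ask whether a problem in $n$ variables must be pathological when all its subproblems with few criteria are pathological. The answer is affirmative, but the number of criteria to be examined at a time has exact order $n3^{n/3}$. We determine this number up to a factor $1+O(1/n)$. The same estimates hold for the number of criteria needed to keep a given solution properly efficient, which is at most $n+1$ for convex problems and for bounded constraint sets. Exponential growth occurs even on the nonnegative orthant.

## 1 Introduction

Geoffrion's proper efficiency [4] requires that any gain in one criterion be paid for by a proportional loss in another. The property therefore depends on which criteria are present. When a criterion is deleted, a solution may stay efficient and yet become improper.

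For *linear fractional vector optimization problems* (LFVOPs) with bounded constraint sets, every efficient solution is proper by a theorem of Choo [1]. On unbounded sets this fails, and sufficient conditions for properness were given by Huong, Yao, and Yen [6,7]. Huong and Yen [8] called a problem *pathological* if all its efficient solutions are improper, and they showed that a single recession direction can force this behavior.

The passage to subproblems with few criteria is a classical topic. Lowe et al. [9] and Ward [12] studied it for convex problems, where scalarization and Helly's theorem show that a properly efficient solution in $\mathbb R^n$ is properly efficient for at most $n+1$ of the criteria. Ehrgott and Nickel [3] and Popovici [11] obtained reduction theorems for efficient and weakly efficient solutions under generalized convexity. These theorems do not control trade-offs. To our knowledge, no reduction theorem is available for properly efficient solutions of LFVOPs with unbounded constraint sets.

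This leads to the following question. *Is there a number $h(n)$ such that an LFVOP in $n$ variables is pathological whenever all its subproblems with at most $h(n)$ criteria are pathological?* We prove that there is. For $n\ge6$, the least such number satisfies
$$(n-1)\tau_n<h(n)\le(n+4)\tau_n,\qquad \tau_n=\gamma_n3^{\lfloor n/3\rfloor-2}-2,$$
where $\gamma_n=19,27,39$ for $n\equiv0,1,2\pmod 3$, respectively.

Section 2 collects definitions and auxiliary facts. The upper bound is proved in Section 3, and matching problems are constructed in Section 4. Section 5 contains two open questions.

## 2 Preliminaries

Let $K\subset\mathbb R^n$ be a nonempty polyhedral convex set with recession cone $R$, and let $I$ be a finite index set. For $i\in I$, let
$$f_i(x)=\frac{a_i^Tx+\alpha_i}{D_i(x)},\qquad D_i(x)=b_i^Tx+\beta_i,$$
where $D_i>0$ on $K$. Then $D_i$ has a positive minimum on $K$, and $b_i^Tv\ge0$ for $v\in R$. Hence
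$$F_i=\{v\in R: b_i^Tv=0\}$$
is a face of $R$. Each nonempty $J\subset I$ defines a *subproblem*

$$(\mathrm{VP}_J)\qquad \text{Minimize }(f_j(x))_{j\in J}\quad\text{subject to }x\in K.$$

Its efficient solution set is denoted by $E_J$, and its set of Geoffrion properly efficient solutions by $E_J^{Ge}$. Thus a point $\bar x\in K$ belongs to $E_J^{Ge}$ if and only if, for some $M>0$,
$$f_i(\bar x)-f_i(x)\le M\max_{j\in J}\big(f_j(x)-f_j(\bar x)\big)_+\qquad(x\in K,\ i\in J).\tag{1}$$

**Definition 1.** The problem $(\mathrm{VP}_J)$ is *pathological* if $E_J^{Ge}=\emptyset$; the case $E_J=\emptyset$ is included. The problem $(\mathrm{VP}_I)$ is *critical* if it is not pathological, while $(\mathrm{VP}_J)$ is pathological for every nonempty $J\subsetneq I$.

So $h(n)$ is the supremum of $|I|$ over all critical problems in $\mathbb R^n$.

Fix $\bar x\in K$ and put $\ell_i(v)=(a_i-f_i(\bar x)b_i)^Tv$. Then
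$$f_i(x)-f_i(\bar x)=\frac{\ell_i(x-\bar x)}{D_i(x)}\qquad(x\in K).\tag{2}$$
Write $\operatorname{rk}J$ for the rank of $\{\ell_j:j\in J\}$. For a polyhedral cone $C$, put
$$C[J]=\{v\in C:\ell_j(v)\le0\ \text{ for all }j\in J\}.$$
We call $J$ *tight on* $C$ if every $\ell_j$, $j\in J$, vanishes on $C[J]$. The cone $T=\mathbb R_+(K-\bar x)$ is polyhedral and contains $R$. By (2),
$$\bar x\in E_J\iff J\text{ is tight on }T.$$
This is the primal form of the usual efficiency criterion for LFVOPs; see [10].

**Definition 2.** Put $J_{\ge i}=\{j\in J:F_j\supset F_i\}$. The set $J$ is *balanced* if $\ell_i$ vanishes on $F_i[J_{\ge i}]$ for every $i\in J$.

Since $\ell_j(v)=a_j^Tv$ on $F_j$, this property does not depend on $\bar x$.

**Lemma 1.** *Let $C$ be a polyhedral cone and $\varphi$ a linear form that is nonnegative on $C[J]$. There are $B\subset J$ and $\lambda_j>0$, $j\in B$, such that $\varphi+\sum_{j\in B}\lambda_j\ell_j\ge0$ on $C$ and the forms $\ell_j$, $j\in B$, are linearly independent on $\operatorname{span}C$.*

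*Proof.* The Farkas lemma gives nonnegative multipliers indexed by $J$. Apply Carathéodory's theorem for cones to the restriction of $\sum_j\lambda_j\ell_j$ to $\operatorname{span}C$. $\square$

The next lemma is a variant of Steinitz's bound $2n$ for positive bases; see [2].

**Lemma 2.** *Let $J$ be tight on a polyhedral cone $C$, and let $A\subset J$. There is $B\subset J$ with $|B|\le2n-\operatorname{rk}A$ and $C[A\cup B]=C[J]$.*

*Proof.* Lemma 1 with $\varphi=\sum_{j\in A}\ell_j$ gives $B$ such that $U=A\cup B$ is tight on $C$ and $|B|\le\operatorname{rk}U$. In particular,
$$|B|\le2\operatorname{rk}U-\operatorname{rk}A.\tag{3}$$
If $C[U]\ne C[J]$, choose $i\in J$ such that $\ell_i$ does not vanish on $C[U]$. Apply Lemma 1 to $\ell_i$ and the cone $C[U]$ to obtain a set $B'$, and add $\{i\}\cup B'$ to $B$. The enlarged set $U$ is still tight. Its rank has grown by at least $\max\{1,|B'|\}$, because the old forms vanish on the old cone $C[U]$. Meanwhile $|B|$ has grown by at most $1+|B'|$. Hence (3) is preserved, and the procedure stops after at most $n$ steps. $\square$

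Define
$$g(1)=3,\qquad g(s)=2+\max_{1\le k<s}k\,g(s-k)\quad(s\ge2),\qquad \tau_n=g(n-1)-1.\tag{4}$$
The function $g$ is strictly increasing. Its first eight values are $3,5,8,12,18,26,38,56$, so $\tau_3,\dots,\tau_8$ equal $4,7,11,17,25,37$.

**Lemma 3.** *For $n\ge6$ one has $\tau_{n+3}=3\tau_n+4$, and $\tau_n$ is given by the formula in Section 1. Moreover, $\tau_{n+1}\ge\frac43\tau_n$ for $n\ge3$.*

*Proof.* We show that $g(s)=2+3g(s-3)$ for $s\ge6$. This holds for $s=6,7,8$, so let $s\ge9$. A value $k\ge4$ is not optimal in (4), since
$$kg(s-k)\le2(k-2)g(s-k)<2g(s-2).$$
For $k\in\{1,2\}$, induction gives
$$kg(s-k)=2k+3kg(s-3-k)\le4+3\big(g(s-3)-2\big)<3g(s-3).$$
Thus $k=3$ is optimal. The assertions follow from this recursion and the listed values. $\square$

## 3 Upper Bounds

We first relate proper efficiency to the faces $F_i$. Assertion (a) below extends [8, Theorem 2] and refines the ray argument used there.

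**Proposition 1.** *Let $J\subset I$ be nonempty.*

(a) *If $E_J^{Ge}\ne\emptyset$, then $J$ is balanced.*

(b) *If $J$ is balanced, $\bar x\in E_J$, and the cones $F_i[J]$, $i\in J$, coincide, then $\bar x\in E_J^{Ge}$.*

(c) *If $J$ is minimal under inclusion among the nonempty sets with $\bar x\in E_J^{Ge}$, then the cones $F_i[J]$, $i\in J$, coincide.*

*Proof.* (a) Let $\bar x\in E_J^{Ge}$, $i\in J$, and $v\in F_i[J_{\ge i}]$. Take $w$ in the relative interior of $F_i$ and put $u=v+\varepsilon w$ with $\varepsilon>0$. For $j\in J\setminus J_{\ge i}$ we have $b_j^Tu>0$, so $f_j$ is bounded on the ray $\bar x+\mathbb R_+u$. Substitute $x=\bar x+tu$ in (1), divide by $t$, and let $t\to\infty$. This gives
$$-\frac{\ell_i(u)}{D_i(\bar x)}\le M\max_{j\in J_{\ge i}}\frac{(\ell_j(u))_+}{D_j(\bar x)}.$$
Letting $\varepsilon\to0$ yields $\ell_i(v)\ge0$. Hence $\ell_i(v)=0$.

(b) Fix $i\in J$ and put $L(x)=\max_{j\in J}(f_j(x)-f_j(\bar x))_+$. By (2), $\ell_j(x-\bar x)\le L(x)D_j(x)$ for $j\in J$ and $x\in K$.

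Suppose that $U\subset J$ and that the linear part of an affine function $\psi$ is nonpositive on $F_i[U]$. By the Farkas lemma, there are $\mu,\lambda_j\ge0$ such that
$$\psi-\mu D_i-\sum_{j\in U}\lambda_j\ell_j(\,\cdot-\bar x)$$
has a nonpositive linear part on $R$. This function is then bounded above on $K$. Since $\min_KD_i>0$, there is $c>0$ with
$$\psi\le c\Big(D_i+L\sum_{j\in U}D_j\Big)\quad\text{on }K.\tag{5}$$

With $U=\emptyset$, (5) shows that $D_j/D_i$ is bounded on $K$ for $j\in J_{\ge i}$. Since $J$ is balanced, we may next take $U=J_{\ge i}$ and $\psi=-\ell_i(\,\cdot-\bar x)$. We obtain
$$f_i(\bar x)-f_i(x)\le c_1(1+L(x))\qquad(x\in K).\tag{6}$$
Now let $D=\sum_{j\in J}D_j$. Its linear part vanishes on $F_i[J]$, because this cone lies in every $F_j$, $j\in J$. Thus (5) gives $D\le c_2(D_i+LD)$. Consequently, $D(x)\le2c_2D_i(x)$ whenever $L(x)\le1/(2c_2)$.

Efficiency and Lemma 1, applied on $T$, give $-\ell_i(x-\bar x)\le c_3L(x)D(x)$ on $K$. Hence
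$$f_i(\bar x)-f_i(x)\le2c_2c_3L(x)\quad\text{if }L(x)\le1/(2c_2).$$
For larger values of $L(x)$, an inequality of the form (1) follows from (6).

(c) Suppose that $v\in F_i[J]\setminus F_k$ for some $i,k\in J$. Efficiency gives $\ell_j(v)=0$ for all $j\in J$. The set $J'=\{j\in J:v\in F_j\}$ is a nonempty proper subset of $J$. Let $x\in K$. By (2), $f_j(x+tv)=f_j(x)$ for $j\in J'$, while $f_j(x+tv)\to f_j(\bar x)$ as $t\to\infty$ for $j\in J\setminus J'$. Passing to the limit in (1) gives $\bar x\in E_{J'}^{Ge}$, a contradiction. $\square$

**Remark 1.** Suppose that all the faces $F_i$ coincide, as they do when $K$ is bounded. Then efficiency implies balancedness, so (b) gives $E_J=E_J^{Ge}$ for all $J$. Lemma 1 with $\varphi=\ell_i$ and $C=T$ shows that every efficient solution is proper for at most $n+1$ criteria.

**Example 1.** The bound $n+1$ fails already in the plane. Let $K=\mathbb R^2_+$, $\bar x=(1,1)$, and
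$$f_1=\frac{1-x_1}{1+x_2},\quad f_2=\frac{1-x_2}{1+x_1},\quad f_3=\frac{x_1+x_2-2}{1+x_2},\quad f_4=\frac{x_1+x_2-2}{1+x_1}.$$
The point $\bar x$ is efficient exactly for the sets $J$ that contain $1$, $2$, and at least one of $3,4$. A set $J$ is balanced exactly when $1\in J$ implies $3\in J$, and $2\in J$ implies $4\in J$. Since $T[I]=\{0\}$, Proposition 1 shows that $\bar x\in E_J^{Ge}$ if and only if $J=\{1,2,3,4\}$.

In higher dimensions, a criterion added to restore balance may itself require further criteria. The next lemma limits this process.

**Lemma 4.** *Let $n\ge3$ and let $I$ be balanced. There are a set $B_0\subset I$ with $|B_0|\le2n$ and sets $J(i)\subset I$ with $i\in J(i)$, $i\in I$, having the following properties.*

(a) *The union of $B_0$ with any collection of the sets $J(i)$ is balanced.*

(b) $|J(i)|\le\tau_{\rho+2}$, *where* $\rho=\max\{1,\min\{\operatorname{rk}J(i),n-2\}\}$.

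*Proof.* *Step 1: blocks.* Let $I_0=\{i\in I:\dim F_i=n\}$. For $i\in I_0$ we have $F_i=R$, so $I_0$ is tight on $R$. Lemma 2 gives $B_0\subset I_0$ with $|B_0|\le2n$ and $R[B_0]=R[I_0]$. Put $G_i=F_i[I_0]$.

Call $J\subset I$ *closed* if $\ell_i$ vanishes on $G_i[J_{\ge i}]$ for every $i\in J$. The set $I$ is closed, unions of closed sets are closed, and the union of $B_0$ with a closed set is balanced. A *block with head $i$* is a minimal closed set containing $i$. We take for $J(i)$ any such block. Then (a) holds.

Let $J$ be a block with head $i$, and write $G=G_i$. Since $J_{\ge i}$ is closed, it equals $J$. It follows that every closed subset of $J$ is tight on $G$. One such subset is
$$J^+=\{j\in J:F_j\ne F_i\}.$$
Call $J$ *active* if $G[J]\ne G[J^+]$. If $i\in I_0$, then $J=\{i\}$ and $J$ is not active.

*Step 2: decomposition of a block.* Put $Z=G[J^+]$. Given $v\in G\setminus Z$, choose $j\in J^+$ with $\ell_j(v)\ne0$ and with $F_j$ maximal subject to this condition. Take a block $H\subset J^+$ with head $j$. Then $v\in G_j[H^+]\setminus G_j[H]$. So $H$ is active and $v\notin G[H]$.

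Hence there are active blocks $J_1,\dots,J_k\subset J^+$ with
$$Z=G[J_1\cup\dots\cup J_k].$$
Choose them with $k\ge0$ as small as possible.

The form $\ell_i$ vanishes on $Z[J\setminus J^+]=G[J]$. Lemma 1 gives a set $B\subset J\setminus J^+$, whose forms are linearly independent on $\operatorname{span}Z$, and positive multipliers with $\ell_i+\sum_{j\in B}\lambda_j\ell_j\ge0$ on $Z$. Therefore $\{i\}\cup B\cup J_1\cup\dots\cup J_k$ is closed, and so it equals $J$. With $q=|B|$ we get
$$|J|\le1+q+\sum_{t=1}^k|J_t|.\tag{7}$$

*Step 3: counting.* Put
$$e(U,G)=\min\{\operatorname{rk}U,\ n-2-\dim G[U]\}.$$
Let $U\subset U'$ be closed subsets of $J$. If $p$ forms indexed by $U'$ are linearly independent on $\operatorname{span}G[U]$, tightness shows that both entries of the minimum increase by at least $p$ on passing to $U'$. Thus
$$e(U',G)\ge e(U,G)+p.\tag{8}$$
In particular, (8) holds with $p=1$ when $G[U']\ne G[U]$.

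Let $\bar e=\max\{1,e(J,G)\}$. We prove by induction on $|J|$ that
$$|J|\le\begin{cases}g(\bar e)&\text{if }J\text{ is active},\\ g(\bar e+1)-1&\text{otherwise.}\end{cases}\tag{9}$$
Both bounds are at most $\tau_{\bar e+2}$, so (9) implies (b). We may assume that $i\notin I_0$, and hence that $\dim G\le n-1$.

If $k=0$, then $Z=G$ and $e(\emptyset,G)\ge-1$. By (8), $q\le\bar e+1$. So (7) gives $|J|\le\bar e+2\le g(\bar e)$, which suffices in both cases.

Let $k\ge1$. The head $j$ of an active block $J_t$ is not in $I_0$, and $F_i$ is a proper face of $F_j$. Thus $\dim G\le n-2$. Minimality of $k$ gives $G[J_t]\ne G$, so $e_t:=e(J_t,G)\ge1$. Since $G\subset G_j$, we have $e(J_t,G_j)\le e_t$. The induction hypothesis yields $|J_t|\le g(e_t)$.

Starting from $J_t$, add the other $k-1$ blocks one at a time. By minimality of $k$, each addition strictly reduces the cone $G[\,\cdot\,]$. Setting $s=e(J^+,G)+1$, we obtain $1\le e_t\le s-k$ from (8). By (4) and (7),
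$$|J|\le1+q+kg(s-k)\le g(s)+q-1.$$
If $J$ is not active, all its forms vanish on $Z$, so $q=0$. Since $s\le\bar e+1$, (9) follows. If $J$ is active, (8) gives $\bar e\ge s-1+\max\{1,q\}$. As $g$ is strictly increasing and integer-valued, $g(s)+q-1\le g(\bar e)$. $\square$

**Theorem 1.** *Let $n\ge3$. Every properly efficient solution of an LFVOP in $n$ variables is properly efficient for a subproblem with at most*
$$(n+3)\tau_n+2n$$
*criteria. In particular, if all subproblems with at most this many criteria are pathological, then so is the whole problem.*

*Proof.* We may assume that $I$ is minimal with $\bar x\in E_I^{Ge}$. By Proposition 1, $I$ is balanced and the cones $F_i[I]$ coincide. Among the sets $J(i)$ of Lemma 4, choose a set $A$ of maximal rank $r$. If $r=0$, all criteria are constant and $|I|=1$. So let $r\ge1$.

Lemma 2 gives $B\subset I$ with $|B|\le2n-r$ and $T[A\cup B]=T[I]$. The set
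$$J=B_0\cup A\cup\bigcup_{j\in B}J(j)$$
is balanced and satisfies $T[J]=T[I]$. Hence $\bar x\in E_J$, and $F_i[J]=F_i[I]$ for all $i\in J$. Proposition 1(b) gives $\bar x\in E_J^{Ge}$, so $J=I$. With $\rho=\min\{r,n-2\}$, we conclude that
$$|I|\le2n+(2n+1-\rho)\tau_{\rho+2}.$$
By the last assertion of Lemma 3, the right-hand side increases with $\rho$ on $\{1,\dots,n-2\}$. Its value at $\rho=n-2$ is the stated bound. $\square$

Adding dummy variables shows that a finite bound also holds for $n=1,2$.

**Remark 2.** Generalized convexity alone gives no such bound, even for smooth strictly monotone criteria on $\mathbb R$. Let $m$ be even and read indices modulo $m$. Choose smooth functions $u_1,\dots,u_m$ on $[0,\infty)$ with positive derivatives, equal to the identity near $0$, such that each ratio $u_j/\sum_{k\ne j}u_k$ is unbounded. (Let them take turns growing rapidly.) Put $f_j(x)=-u_j(|x|)$ if $(-1)^jx\ge0$, and $f_j(x)=u_{j-1}(|x|)$ otherwise. Relative to $\bar x=0$, a gain in $f_j$ equals the loss in $f_{j+1}$, and it is not bounded by a multiple of the other losses. So $0$ is properly efficient for all $m$ criteria together and for no smaller subfamily.

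## 4 Lower Bounds

A critical problem must lose all its properly efficient solutions when criteria are deleted. We achieve this in two stages. First we make $n$ criteria indispensable for the existence of any efficient solution. Then balancedness forces all the other criteria. Throughout this section, $N=n-1\ge1$.

**Lemma 5.** *Let $R\subset\mathbb R^n$ be a pointed polyhedral cone with nonempty interior, and let $U$ be a finite set disjoint from $\{0,\dots,N\}$. Prescribe faces $F_j$ of $R$ for $j\in\{1,\dots,N\}\cup U$, and vectors $a_j$ for $j\in U$. Suppose that some extreme ray of $R$ lies in none of these faces. Then there is an LFVOP with these data, with $I=\{0,\dots,N\}\cup U$ and $K=\bar x+R$, such that:*

(a) *$F_0=\{0\}$, and $a_s^Tv<0$ for $v\in F_s\setminus\{0\}$, $1\le s\le N$;*

(b) *$R[\{0,\dots,N\}]=\{0\}$, where the forms $\ell_i$ are taken at $\bar x$;*

(c) *$E_J=\emptyset$ whenever $J$ omits one of $0,\dots,N$.*

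*Proof.* Choose a linear form $t$ that is positive on $R\setminus\{0\}$. Choose linearly independent forms $y_1,\dots,y_N$, each vanishing on the distinguished ray and positive on the rest of $R$. In the coordinates $x=(y,t)$, the cone $R$ is generated by $Q\times\{1\}$, where $Q$ is a polytope with vertex $0$ and $Q\setminus\{0\}$ lies in the open positive orthant. After rescaling the $y_s$, we may assume that $\mathbf 1=(1,\dots,1)\in\operatorname{int}Q$.

Fix $\eta\in(0,1)$ so small that $Q$ contains the points
$$w^0=(1+\eta)\mathbf 1,\qquad w^s=w^0-(N+2)\eta\,\mathbf e_s\quad(1\le s\le N),$$
where $\mathbf e_s$ is the $s$th unit vector. For each prescribed face $F_j$, choose a linear form $d_j\ge0$ on $R$ whose zero set in $R$ is $F_j$, normalized by $d_j(0,1)=1$. For small $\delta>0$, put $\bar x=(\delta\mathbf 1,1/\delta)$ and
$$f_0(x)=\frac{\sum_sy_s+(N-\eta)\delta}{t},\qquad f_s(x)=\frac{\delta t-y_s}{d_s(x)+1},\qquad f_j(x)=\frac{a_j^Tx+1}{d_j(x)},$$
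where $1\le s\le N$ and $j\in U$. Since $K=\bar x+R\subset\operatorname{int}R$, all denominators are positive on $K$. The constants in the $O$-terms below depend only on the data fixed before $\delta$.

(a) The form $y_s$ is bounded away from zero on the compact set $F_s\cap\{t=1\}$. So (a) holds for small $\delta$.

(b) Let $v=(\theta,1)$ with $\theta\in Q$ and $\ell_0(v)\le0$. Then $\sum_s\theta_s\le f_0(\bar x)=(2N-\eta)\delta^2$, so $d_s(v)=1+O(\delta^2)$. Also $f_s(\bar x)=\delta-2\delta^2+O(\delta^3)$. Therefore
$$\ell_s(v)=\delta-\theta_s-f_s(\bar x)d_s(v)=2\delta^2-\theta_s+O(\delta^3).$$
Summing over $s$ gives $\sum_{s=1}^N\ell_s(v)\ge\eta\delta^2+O(\delta^3)>0$, which proves (b).

(c) Let $r\in\{0,\dots,N\}\setminus J$, let $x=(y,t)\in K$, and put $\theta=y/t$. For $z\in R$, the point $2x+z$ belongs to $K$. By (2), applied at $x$, the difference $f_i(2x+z)-f_i(x)$ has the sign of
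$$\Delta_i=\beta_if_i(x)-\alpha_i+(a_i-f_i(x)b_i)^Tz.$$
If $\theta_s>\delta$ for all $s$, take $z=0$. Then $\Delta_0=-(N-\eta)\delta$, $\Delta_s=f_s(x)$, and $\Delta_j=-1$ are all negative.

Otherwise $\theta=O(\delta)$, because all nonzero vertices of $Q$ have positive coordinates. Since $1/t\le\delta$, we have $f_j(x)=O(1)$ for $j\in U$ and $f_s(x)=\delta-\theta_s+O(\delta^2)$ for $1\le s\le N$. Also $f_0(x)>0$. For $z=\delta(w^r,1)$ we obtain
$$\begin{aligned}
\Delta_j&=-1+O(\delta)&&(j\in U),\\
\Delta_s&=\delta-\theta_s-\delta w^r_s+O(\delta^2)\le-\eta\delta+O(\delta^2)&&(1\le s\le N,\ s\ne r),\\
\Delta_0&\le\delta\Big(\sum_sw^r_s-N+\eta\Big)=-\eta\delta&&(\text{if }r\ne0).
\end{aligned}$$
For small $\delta$, every criterion in $J$ is thus strictly improved, and $x\notin E_J$. $\square$

Fix one generator of each extreme ray of such a cone $R$.

**Definition 3.** An *admissible forest* in $R$ consists of at most $N$ finite rooted trees, each with more than one node. Every node $\nu$ carries a nonempty set $P_\nu$ of generators, subject to the following conditions.

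1. The sets along the path from the root to $\nu$ are pairwise disjoint. Their union $S_\nu$ is linearly independent and generates a face $F_\nu$ of $R$.
2. If $\nu$ is a leaf, then $|P_\nu|=1$. Otherwise $|P_\nu|\ge2$, and the children of $\nu$ are labeled bijectively by the elements of $P_\nu$.
3. One has $F_\nu\subset F_\mu$ only if $\mu=\nu$ or $\mu$ is a descendant of $\nu$.
4. Some extreme ray of $R$ lies in no $F_\nu$.

Give weight $1$ to each root, weight $3$ to each leaf, and weight $2$ to every other node. The *weight* of the forest is the sum of these numbers.

**Proposition 2.** *If $R$ has an admissible forest of weight $W$, then there is a critical LFVOP on a translate of $R$ with more than $W$ criteria.*

*Proof.* On $\operatorname{span}F_\nu$, let $\xi_p$, $p\in S_\nu$, be the coordinates in the basis $S_\nu$, and put $\sigma_\nu=\sum_{p\in P_\nu}\xi_p$. If $\mu$ is the child of $\nu$ with label $p$, define on $\operatorname{span}F_\mu$ the form
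$$\chi_\mu=(|P_\nu|+1)\xi_p-\sum_{p'\in P_\nu}\xi_{p'}.$$
To each non-root node $\mu$ assign two criteria with face $F_\mu$, whose forms $a_j^Tv$ restrict on $F_\mu$ to
$$\chi_\mu-\sigma_\mu\qquad\text{and}\qquad-\chi_\mu-\sigma_\mu.$$
If $\mu$ is a leaf, assign a third criterion with face $F_\mu$ and form $\sigma_\mu$. These criteria make up $U$.

Assign distinct indices from $\{1,\dots,N\}$ to the roots, together with the root faces. Give the face $\{0\}$ to the remaining indices in $\{1,\dots,N\}$. Lemma 5 now produces a problem with at least $W+1$ criteria.

By condition 3, the criteria whose faces contain $F_\nu$ are those of $\nu$ and of its descendants. On $F_\nu$, the first two forms of a child $\mu$ restrict to $\pm\chi_\mu$. All other forms of descendants vanish there.

*The set $I$ is balanced.* The condition is trivial for criteria with face $\{0\}$. Let $v\in F_\nu$ make all the forms of $\nu$ and of its descendants nonpositive. If $\nu$ is a leaf, its third form gives $\sigma_\nu(v)=0$. Otherwise $\chi_\mu(v)=0$ for every child $\mu$. These forms sum to $\sigma_\nu$ on $F_\nu$, so again $\sigma_\nu(v)=0$. For a root this means $v=0$. For any other node it gives $\pm\chi_\nu(v)\le0$. In both cases all the forms of $\nu$ vanish at $v$.

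Here $T=R$, and $R[I]=\{0\}$ by Lemma 5(b). Proposition 1(b) therefore gives $\bar x\in E_I^{Ge}$.

*Every smaller subproblem is pathological.* Suppose that $E_J^{Ge}\ne\emptyset$. Then $J$ contains $0,\dots,N$ by Lemma 5(c), and $J$ is balanced by Proposition 1(a). Thus, if $i\in J$, $v\in F_i$, and $a_i^Tv<0$, some $j\in J_{\ge i}$ satisfies $a_j^Tv>0$.

Assume that $J$ contains a criterion of a node $\nu$, and let $\mu$ be the child of $\nu$ with label $p$. We apply the preceding observation three times.

- At $v=p+\sum_{p'\in P_\nu}p'$, the forms of $\nu$ are negative. The only positive form whose face contains $F_\nu$ is $\chi_\mu-\sigma_\mu$. So this criterion belongs to $J$.
- At $v\in P_\nu\setminus\{p\}$, the form $\chi_\mu-\sigma_\mu$ equals $-1$. The only positive form whose face contains $F_\mu$ is $-\chi_\mu-\sigma_\mu$. So this criterion belongs to $J$.
- If $\mu$ is a leaf and $v\in P_\mu$, both preceding forms equal $-1$. So the third criterion of $\mu$ belongs to $J$.

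Induction from the roots gives $J=I$. $\square$

**Remark 3.** By Lemma 5(b), $\bar x$ stays efficient when any nonempty set of criteria from $U$ is deleted. The resulting subproblems therefore have efficient solutions, and all of them are improper.

**Theorem 2.** *For every $n\ge6$, there is a critical LFVOP in $n$ variables with more than $(n-1)\tau_n$ criteria.*

*Proof.* Consider the trees whose successive branching numbers are
$$(2,2)\ \text{ for }n=6,\qquad(3,2)\ \text{ for }n=7,\qquad(2,2,2)\ \text{ for }n=8.$$
Their weights are $17$, $25$, and $37$. To pass from $n$ to $n+3$, put a $3$ at the beginning of the sequence. This changes the weight $W$ to $1+3(W+1)$. By Lemma 3, we obtain for each $n\ge6$ a tree of weight $\tau_n$ whose branching numbers sum to $n-2$ and end with $2$. It remains to realize $n-1$ copies of this tree as an admissible forest.

We use stacking of simplicial polytopes, a special case of the beneath–beyond construction [5, Section 5.2]. Adding a vertex $p$ slightly beyond a facet $\Phi$ gives a simplicial polytope in which every old proper face other than $\Phi$ survives. Moreover, $S\cup\{p\}$ spans a face for every proper subset $S$ of the vertices of $\Phi$.

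Start with a simplex of dimension $n-1$. Treat the non-leaf nodes first, parents before children. To construct $S_\nu$, begin with the set of its parent, or with $\emptyset$ for a root. Add as many new vertices as $\nu$ has children, each time stacking on a facet that contains the current set. The new vertices form $P_\nu$. All these sets $S_\nu$ have at most $n-2$ vertices, so their faces survive every later stacking.

Now treat the leaves. The parent of a leaf has $n-2$ vertices, so its face lies in exactly two facets. The only previously constructed leaf that can contain this face is the unique sibling. We can therefore stack on a facet that contains the parent face and is not a previously constructed leaf. The new vertex forms the set $P_\nu$ of the leaf.

Let $R\subset\mathbb R^n$ be the cone over the final polytope. Conditions 1 and 2 hold by construction. The sets $P_\nu$ are pairwise disjoint and avoid the vertices of the initial simplex, which gives conditions 3 and 4. Proposition 2 completes the proof. $\square$

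Let $c(n)$ be the least number such that every properly efficient solution of an LFVOP in $n$ variables is properly efficient for at most $c(n)$ of its criteria. Clearly $h(n)\le c(n)$. Since $2n\le\tau_n$ for $n\ge6$, Theorems 1 and 2 give the following result.

**Corollary 1.** *For $n\ge6$,*
$$(n-1)\tau_n<h(n)\le c(n)\le(n+4)\tau_n.$$
*Both $h(n)$ and $c(n)$ are therefore equal to $(n+O(1))\tau_n$ and have exact order $n3^{n/3}$.*

The constraint sets in Theorem 2 have exponentially many facets. Exponential growth also occurs when the only constraints are sign conditions.

**Theorem 3.** *For every $n\ge9$, there is a critical LFVOP with $K=\mathbb R^n_+$ and more than $3\cdot4^{\lfloor(n-4)/5\rfloor}$ criteria.*

*Proof.* Put $k=\lfloor(n-4)/5\rfloor$ and take the complete $4$-ary tree of height $k$. Reserve pairwise disjoint groups of unit vectors: four for the root, five for each of the levels $1,\dots,k-1$, and four for level $k$. This uses $5k+3<n$ vectors.

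The root receives its whole group. At an intermediate level, four siblings receive four different $4$-element subsets of the group for that level. At the last level, siblings receive different singletons. If $S_\nu\subset S_\mu$, the sets along the two paths agree at every level up to that of $\nu$, so $\mu$ is $\nu$ or a descendant of $\nu$.

The tree is thus admissible in $\mathbb R^n_+$, and its weight exceeds $3\cdot4^k$. Apply Proposition 2 and translate the variable. $\square$

## 5 Conclusions

Pathological LFVOPs obey a Helly-type theorem whose constant depends only on the number of variables. The constant is asymptotic to $n\tau_n$, and so is the number of criteria needed to keep a given solution properly efficient. Allowing unbounded constraint sets thus replaces the bound $n+1$ by one of exact order $n3^{n/3}$.

Two questions remain unsettled.

**Question 1.** *What are the exact values of $h(n)$ and $c(n)$, and are they equal for large $n$?*

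**Question 2.** *For $K=\mathbb R^n_+$, Theorems 1 and 3 place the exponential growth rate between $4^{1/5}$ and $3^{1/3}$. What is its value?*
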